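\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dist}{\operatorname{dist}}
\numberwithin{equation}{section}

\title[A Lagrangian control condition]{A Lagrangian control condition for Schr\"odinger equations with quadratic Hamiltonians of arbitrary signature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study Schr\"odinger equations on $\R^d$ whose Hamiltonian is a real quadratic form with coefficients analytic in time. Nothing is assumed about the sign or the rank of the kinetic energy. For bounded nonnegative observation weights which are uniformly continuous in space, we prove that $L^2$ observability holds if and only if it holds for Gaussian data. This happens if and only if every sufficiently large flat Lagrangian disc of classical initial conditions contains a trajectory which is observed by a fixed amount. We determine exactly when Gaussians of a single shape suffice, and we obtain an explicit criterion for hyperbolic Schr\"odinger equations of every signature. The equivalence also holds for continuous coefficients if the kinetic energy is positive definite. It can fail for general smooth coefficients.
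\end{abstract}

\maketitle

\textbf{MSC classes:} 93B07, 35Q41, 81S30, 42B37

\section{Introduction}

On a bounded domain, observability of the Schr\"odinger equation is tied to the rays of geometric optics. The Geometric Control Condition is sufficient \cite{lebeau}, although on rectangles and tori every nonempty open set will do \cite{jaffard,am}. In the free space the basic models are the equations
\begin{align}\label{eq}
i\partial_tu=q_t^w(x,D)u,\qquad u(0,\cdot)=u_0\in L^2(\R^d),
\end{align}
where $q_t(x,\xi)$ is a real quadratic form and $q_t^w$ is its Weyl quantization. Given a weight $a\geq0$ and a time $T>0$, we ask whether
\begin{align}\label{obs}
\|u_0\|_{L^2(\R^d)}^2\leq C_T\int_0^T\!\int_{\R^d}a(t,x)|u(t,x)|^2\,dx\,dt
\end{align}
holds for all $u_0$. In that case we say that \eqref{eq} is observable from $a$, or from $\omega$ if $a=\mathbf 1_\omega$.

Equation \eqref{eq} maps Gaussians to Gaussians. Waters \cite{waters} used this for the oscillators $-\kappa_1(t)\Delta+\kappa_2(t)|x|^2$, and obtained approximate observability outside a bounded set for data close to certain positive sums of Gaussians. This leads to the question which we address here. \emph{If \eqref{obs} holds for Gaussians, does it hold for all data?} Superposition gives no answer, since wavepackets may cancel each other on the observation set.

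The known characterizations concern elliptic, time independent operators. In dimension one, the measurable sets which observe the free equation or the harmonic oscillator in some time were found in \cite{hww,mps}. In higher dimensions, the free equation is observable from periodic open sets \cite{taufer}, and under the comb condition of Green and Kleinhenz \cite{gk}. Prouff \cite{prouff} gave a dynamical condition for confining subquadratic potentials which is necessary and sufficient up to a thickening of the set. For exterior domains one can also use uncertainty principles at two times \cite{wwz,df}.

General quadratic Hamiltonians are not elliptic. They include the hyperbolic Schr\"odinger operators of water wave theory \cite{gs}, and operators such as $-\partial_{x_1}^2-ix_1\partial_{x_2}$, which disperse in only one variable. Hardy type uniqueness theorems are available for such equations \cite{bcf,jensen,cgm}, but we know of no characterization of observability. Two new difficulties appear. Waves can stay close to a plane for all time, so the paths of single particles need not give the right condition. Moreover, unique continuation from a ball can fail, even when \eqref{obs} holds for every relatively dense union of equal balls (Example \ref{ex:opposite}).

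We answer the question for \emph{every} real quadratic Hamiltonian which is analytic in time, and every bounded weight which is uniformly continuous in $x$. The answer is yes, provided Gaussians of all shapes are tested. In geometric terms, not every classical trajectory has to be observed. It is necessary and sufficient that one trajectory is observed in each large Lagrangian disc.

The idea is to count invisible solutions in two ways. If \eqref{obs} fails, a limit of translated problems has a solution which is not seen at all. Small phase space translations of it are invisible to a slightly smaller weight, which produces a nested family of subspaces. An averaging lemma shows that these subspaces occupy at most $R^{2d-\theta}$ unit cells in a phase space ball of radius $R$. On the other hand, they are the spectral subspaces of an operator $\Phi$ which commutes with its own phase space derivatives. The group $e^{is\Phi}$ preserves invisibility and moves states ballistically. A convexity argument then shows that almost $R^{2d}$ cells are occupied, unless some limit is translation invariant in one direction. In the latter case the dimension can be lowered.

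Several ingredients have a history. Passing to limits of translates is the method of limit operators, see \cite{fh}. Producing many null vectors by small shifts goes back to \cite{ab,nazarov}. The operator $\Phi$ is a supremum in the spectral order of Olson \cite{olson}. The upper bound is the averaging argument of \cite{glps}. Our convex test function comes from optimal transport, as in Serre's work on positive tensors \cite{serre}. Inductions on the dimension are familiar on tori \cite{am}, and the link between sparseness in frequency and uniqueness is in the spirit of \cite{bd,cohen}.

\section{Background and Main Theorems}

\subsection{Time dependent quadratic operators}
Points of phase space are written $\rho=(x,\xi)\in\R^{2d}$, and $\sigma((x,\xi),(y,\eta))=\xi\cdot y-x\cdot\eta$. A subspace is Lagrangian if it has dimension $d$ and $\sigma$ vanishes on it. Let
\begin{align*}
q_t(x,\xi)=\tfrac12\,\xi\cdot A(t)\xi+\xi\cdot M(t)x+\tfrac12\,x\cdot V(t)x
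\end{align*}
with real matrices $A,M,V$, where $A$ and $V$ are symmetric. We fix $T>0$ and assume one of the following.
\begin{enumerate}
\item[(A)] The matrices $A,M,V$ are real analytic in a neighborhood of $[0,T]$.
\item[(B)] They are continuous on $[0,T]$, and $A(t)$ is positive definite for every $t$.
\end{enumerate}
Case (A) contains all time independent real quadratic Hamiltonians. Case (B) contains the oscillators of \cite{waters}.

Let $F_t$ be the linear symplectic flow of $\dot x=A\xi+Mx$, $\dot\xi=-M^{T}\xi-Vx$. Write $x_t\rho$ for the position component of $F_t\rho$. The propagator $U(t)$ of \eqref{eq} is a metaplectic operator, so it is unitary and
\begin{align}\label{egorov}
U(t)^*h^wU(t)=(h\circ F_t)^w
\end{align}
for every symbol $h$, see \cite{cr,folland}. A \emph{Gaussian} is a function $\exp(-x\cdot\Gamma x+v\cdot x)$, where $v\in\mathbb C^d$ and $\Gamma$ is complex symmetric with positive definite real part. The \emph{standard wavepacket} at $\rho=(y,\eta)$ is
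\begin{align*}
\phi_\rho(x)=\pi^{-d/4}e^{i\eta\cdot(x-y/2)-|x-y|^2/2}.
\end{align*}

\subsection{Statement of the Main Theorems}
\begin{defn}
A \emph{weight} is a bounded measurable function $a\geq0$ on $[0,T]\times\R^d$ which is uniformly continuous in $x$, with a modulus of continuity independent of $t$. Its \emph{classical average} is
\begin{align*}
g(\rho)=\int_0^Ta(t,x_t\rho)\,dt.
\end{align*}
\end{defn}

\begin{defn}[Lagrangian control condition]
A \emph{Lagrangian disc} of radius $R$ is a set $\rho+\{v\in L:|v|\leq R\}$, with $\rho\in\R^{2d}$ and $L$ Lagrangian. A function $g$ satisfies the \emph{Lagrangian control condition} if there are $R_0,c_0>0$ such that
\begin{align}\label{lcc}
\max_{\mathcal D}g\geq c_0\quad\text{for every Lagrangian disc $\mathcal D$ of radius $R_0$.}
\end{align}
\end{defn}

\begin{thm}\label{main}
Assume (A) or (B), and let $a$ be a weight. The following are equivalent.
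\begin{enumerate}
\item[(i)] There is $C_T$ such that \eqref{obs} holds for all $u_0\in L^2(\R^d)$.
\item[(ii)] There is $C_T$ such that \eqref{obs} holds for all Gaussians $u_0$.
\item[(iii)] The classical average of $a$ satisfies the Lagrangian control condition.
\end{enumerate}
The constant in (i) depends on $a$ only through $R_0$, $c_0$, $\|a\|_\infty$ and the modulus of continuity.
\end{thm}

The time $T$ and the weight are the same in all three statements. Example \ref{ex:smooth} shows that analytic cannot be replaced by smooth in (A). Next we identify the Hamiltonians for which Gaussians of one shape are enough.

\begin{defn}
A Lagrangian $L$ is a \emph{permanent caustic} if $x_t(L)\neq\R^d$ for all $t\in[0,T]$.
\end{defn}

\begin{thm}\label{main2}
Assume (A) or (B). The following are equivalent.
\begin{enumerate}
\item[(i)] There is no permanent caustic.
\item[(ii)] For every weight $a$, if \eqref{obs} holds with one constant for all the standard wavepackets, then \eqref{eq} is observable from $a$.
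\end{enumerate}
Suppose that they hold, as they always do in case (B). Let $\omega\subset\R^d$ be a union of open balls of a fixed radius. Then \eqref{eq} is observable from $\omega$ in time $T$ if and only if there are $R,c>0$ with
\begin{align}\label{near}
\big|\{t\in[0,T]:\dist(x_t\rho,\omega)\leq R\}\big|\geq c\quad\text{for all }\rho\in\R^{2d}.
\end{align}
\end{thm}

In particular \eqref{near} holds if $\omega$ is relatively dense, that is, if $\dist(\cdot,\omega)$ is bounded. Hyperbolic equations without potential do have permanent caustics. For them the condition takes the following form.

\begin{thm}\label{main3}
Let $q=\frac12\xi\cdot A\xi$, where $A$ is any constant real symmetric matrix, and let $a=a(x)$ be a weight. Call a subspace $N\subset\R^d$ null if $\nu\cdot A\nu=0$ for all $\nu\in N$. For each $T>0$, equation \eqref{eq} is observable from $a$ if and only if there are $R,c>0$ such that
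\begin{align}\label{null}
\max\{a(x+y):y\in N^\perp,\ |y|\leq R\}\geq c\quad\text{for all $x\in\R^d$ and all null $N$.}
\end{align}
\end{thm}

For $i\partial_t+\partial_1^2-\partial_2^2$ the weight must be present along the two families of diagonal lines. For the signature $(d-1,1)$ it must be present along all characteristic hyperplanes. When $A$ is definite, \eqref{null} says that some set $\{a\geq c\}$ is relatively dense.

\section{The observability operator in terms of Gaussian wavepackets}

We put $n=2d$. All balls $B(\rho,R)$ are closed, and a set is $\delta$-separated if its points are at distance at least $\delta$ from each other.

\subsection{Phase space tools}
The facts in this subsection are standard \cite{folland,abg}. Let $Z=(x,D)$ and $W(z)=e^{i\sigma(z,Z)}$. Then $\phi_\rho=W(\rho)\phi_0$, and
\begin{align*}
W(z)^*h^wW(z)=h(\cdot+z)^w,\qquad W(\rho)W(z)W(\rho)^*=e^{i\sigma(\rho,z)}W(z).
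\end{align*}
The space $\cB=\{u\in L^2:Z_ju\in L^2\text{ for all }j\}$ embeds compactly in $L^2$. We have the expansion $u=(2\pi)^{-d}\int\langle u,\phi_\rho\rangle\phi_\rho\,d\rho$. The measure $\nu_u=(2\pi)^{-d}|\langle u,\phi_{\rho'}\rangle|^2d\rho'$ has mass $\|u\|^2$. For $u\in\cB$ and $|e|=1$,
\begin{equation}\label{moments}
\begin{aligned}
\int\sigma(e,\rho'-\rho)\,d\nu_u(\rho')&=\langle\sigma(e,Z-\rho)u,u\rangle,\\
\int\sigma(e,\rho'-\rho)^2\,d\nu_u(\rho')&=\|\sigma(e,Z-\rho)u\|^2+\tfrac12\|u\|^2.
\end{aligned}
\end{equation}

The Berezin symbol of a bounded operator $S$ is $\widetilde S(\rho)=\langle S\phi_\rho,\phi_\rho\rangle$. It is real analytic and it determines $S$. If a bounded sequence of operators converges weakly, the symbols converge in $C^\infty_{\mathrm{loc}}$. The Berezin symbol of $h^w$ is $h*\gamma$, where $\gamma(\rho)=\pi^{-d}e^{-|\rho|^2}$.

We call $S$ \emph{Lipschitz} if $\|W(z)^*SW(z)-S\|\leq C|z|$ for all $z$. In that case $S$ preserves $\cB$, and the strong derivative
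\begin{align*}
\partial_eS=\frac{d}{ds}\Big|_{s=0}W(se)^*SW(se)=i[S,\sigma(e,Z)]
\end{align*}
exists and has norm at most $C|e|$. The derivation $\partial_e$ is closed, and the Berezin symbol of $\partial_eS$ is $\partial_e\widetilde S$.

We localize with operators of the form
\begin{align}\label{K}
K=\int k(z)W(z)\,dz,\qquad K_\rho=W(\rho)KW(\rho)^*=\int k(z)e^{i\sigma(\rho,z)}W(z)\,dz,
\end{align}
where $k\in C_c^\infty(\R^n)$. The operator $K$ has a Schwartz kernel, and each $Z_jK$ is again of this form. By Plancherel's theorem, for every bounded $S$,
\begin{align}\label{planch}
\int\|SK_\rho u\|^2\,d\rho=(2\pi)^n\int|k(z)|^2\|SW(z)u\|^2\,dz.
\end{align}

Finally, fix a Lagrangian $\Lambda$. One metaplectic operator conjugates $h^w$ to a multiplication operator, for all bounded $h$ which are invariant under translation by $\Lambda$. On such symbols quantization therefore preserves order and does not increase the supremum norm.

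\subsection{Paths of Lagrangians}
The Hamiltonian enters the proof only through the Lagrangians $\ker x_t$. We need a class of paths which is stable under lowering the dimension. Put $\angle(\Lambda,L)=\min\{\dist(v,L):v\in\Lambda,\ |v|=1\}$, which is symmetric in $\Lambda$ and $L$.

\begin{defn}
A measurable path $(\Lambda_t)_{0\leq t\leq T}$ of Lagrangians is \emph{admissible} if it agrees almost everywhere with a real analytic path on $[0,T]$, or if there is $C$ such that
\begin{align}\label{transv}
|\{t:\angle(\Lambda_t,L)\leq\varepsilon\}|\leq C\varepsilon\quad\text{for all Lagrangians $L$ and all $\varepsilon>0$.}
\end{align}
Writing $x=(x_1,x')$ and $\xi=(\xi_1,\xi')$, the \emph{reduced path} consists of the Lagrangians
\begin{align*}
\Lambda_t'=\{(x',\xi'):(0,x',\xi_1,\xi')\in\Lambda_t\text{ for some }\xi_1\}\subset\R^{2d-2}.
\end{align*}
\end{defn}

\begin{lem}\label{paths}
(a) The path $\ker x_t$ is analytic in case (A), and satisfies \eqref{transv} in case (B).

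(b) The reduced path of an admissible path is admissible.

(c) Suppose that $\Lambda_t$ is admissible and that no nonzero vector lies in $\Lambda_t$ for almost every $t$. Then there are $C$ and $\theta\in(0,1]$ such that
\begin{align}\label{sublevel}
|\{t:\dist(v,\Lambda_t)\leq\varepsilon\}|\leq C\varepsilon^\theta\quad\text{for all $|v|=1$ and $\varepsilon>0$.}
\end{align}
\end{lem}

\begin{proof}
(a) Case (A) is clear. Let $v(t)\in\ker x_t$ be a $C^1$ curve and write $F_tv(t)=(0,\eta(t))$. Differentiating gives
\begin{align}\label{cross}
F_t\dot v=(-A\eta,\ \dot\eta+M^{T}\eta),\qquad\sigma(v,\dot v)=-\eta\cdot A\eta.
\end{align}
Fix $t_0$ and $L_0$. Choose symplectic coordinates in which $\ker x_{t_0}$ and $L_0$ are both transversal to $\{\xi=0\}$. For $t$ near $t_0$ and $L$ near $L_0$ we have $\ker x_t=\{(Q(t)\xi,\xi)\}$ and $L=\{(Q_L\xi,\xi)\}$, with symmetric matrices $Q(t)$ and $Q_L$. In case (B), \eqref{cross} gives $\dot Q\leq-c<0$, so the ordered eigenvalues of $Q(t)-Q_L$ decrease at rate at least $c$. If $\angle(\ker x_t,L)\leq\varepsilon$, one of them is $O(\varepsilon)$. This proves \eqref{transv} locally in $(t,L)$, and compactness finishes the proof.

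(b) Let $e$ be the unit vector in the $\xi_1$ direction. For a Lagrangian $L'\subset\R^{2d-2}$ we have $\angle(\Lambda_t,\R e\oplus L')\leq\angle(\Lambda_t',L')$, so \eqref{transv} is inherited. Now let the path be analytic, with a local analytic basis $v_1,\dots,v_d$. If $x_1$ vanishes on every $\Lambda_t$, then $\Lambda_t=\R e\oplus\Lambda_t'$ and $\Lambda'_t$ is analytic. Otherwise we may assume $x_1(v_1)\not\equiv0$. Away from the zeros of this function, the vectors $x_1(v_1)v_j-x_1(v_j)v_1$, $j\geq2$, project to a basis of $\Lambda_t'$. At a zero $t_0$ we divide the Pl\"ucker coordinates of this basis by their common power of $t-t_0$, which extends the path analytically.

(c) If \eqref{transv} holds, apply it to a Lagrangian containing $v$. In the analytic case, $\varphi_v(t)=\dist(v,\Lambda_t)^2$ is analytic and not identically zero. By compactness there are $m$ and $c$ with $\max_{j\leq m}|\varphi_v^{(j)}(t)|\geq c$ for all $t$ and all $|v|=1$. Hence $[0,T]$ splits into a bounded number of intervals, on each of which one of these derivatives is at least $c/2$ in size. On such an interval van der Corput's sublevel estimate gives $|\{\varphi_v\leq\varepsilon^2\}|\leq C\varepsilon^{2/m}$.
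\end{proof}

\subsection{A compact class of symbols}
Fix an admissible path. We consider measurable functions $b:[0,T]\times\R^n\to[0,1]$ such that, for almost every $t$, the function $b_t$ is $1$-Lipschitz and invariant under translation by $\Lambda_t$. Put
\begin{align*}
g_b=\int_0^Tb_t\,dt,\qquad G_b=g_b^w=\int_0^Tb_t^w\,dt.
\end{align*}
Then $0\leq G_b\leq T$, and $G_b$ is Lipschitz with constant $T$. Moreover $G_bu=0$ if and only if $b_t^wu=0$ for almost every $t$. Since $(b_t(\cdot+z)-r')_+\leq(b_t-r)_+$ when $r'\geq r+|z|$, we have
\begin{align}\label{shift}
W(z)^*G_{(b-r')_+}W(z)\leq G_{(b-r)_+}\qquad\text{for } r\geq0,\ r'\geq r+|z|.
\end{align}

Let $\cC(R_0,c_0)$ be the class of those $b$ for which $g_b$ satisfies \eqref{lcc}. It is invariant under phase space translations. If $b\in\cC(R_0,c_0)$, then
\begin{align}\label{rstar}
(b-r_*)_+\in\cC(R_0,c_0/2),\qquad r_*=\frac{c_0}{2T}\leq\frac12.
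\end{align}

\begin{lem}\label{compact}
Every sequence $b^m$ in $\cC(R_0,c_0)$ has a subsequence along which $G_{b^m}\to G_b$ strongly, for some $b\in\cC(R_0,c_0)$.
\end{lem}

\begin{proof}
Take a weak-$*$ limit $b$ in $L^\infty([0,T]\times\R^n)$. The conditions $0\leq b\leq1$, $|\nabla_\rho b|\leq1$ and $\nabla_\rho b\perp\Lambda_t$ pass to the limit, and we choose the representative which is continuous in $\rho$. The functions $g_{b^m}$ are uniformly Lipschitz, so they converge locally uniformly to $g_b$. Thus $g_b$ satisfies \eqref{lcc}, and $G_{b^m}\to G_b$ weakly. For $u\in\cS$ the sequence $G_{b^m}u$ is bounded in $\cB$, so it converges in norm.
\end{proof}

The heart of the paper is the following uniqueness statement.

\begin{prop}\label{inj}
For every admissible path, all $R_0,c_0>0$ and every $b\in\cC(R_0,c_0)$, the operator $G_b$ is injective on $L^2(\R^d)$.
\end{prop}

We prove it by induction on $d$. For $d=0$ the operator $G_b$ is the number $g_b\geq c_0$. In the next two sections we take $d\geq1$ and assume Proposition \ref{inj} in dimension $d-1$.

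\section{An upper bound for the invisible solutions}

\begin{lem}\label{reduce}
Let $b\in\cC(R_0,c_0)$ and $|e|=1$. If $G_bW(se)u=0$ for all $s\in\R$, then $u=0$.
\end{lem}

\begin{proof}
After an orthogonal symplectic change of variables, $e$ is the unit vector in the $\xi_1$ direction. Put $\bar b_t=\sup_{s\in\mathbb Q}b_t(\cdot+se)$. For almost every $t$, the operators $b_t(\cdot+se)^w$ with $s\in\mathbb Q$ all annihilate $u$. They are multiplication operators in one and the same representation, so $\bar b_t^wu=0$. Hence $G_{\bar b}u=0$.

The symbol $\bar b$ does not depend on $\xi_1$. Therefore
\begin{align*}
(G_{\bar b}u)(y,\cdot)=G_{b^y}\big(u(y,\cdot)\big),\qquad b^y_t(x',\xi')=\bar b_t(y,x',0,\xi'),
\end{align*}
for almost every $y\in\R$. The function $b_t^y$ is $1$-Lipschitz and invariant under $\Lambda_t'$. Every Lagrangian disc of radius $R_0$ in $\R^{2d-2}$ is the projection of a Lagrangian disc of radius $R_0$ which lies in $\{x_1=y\}$ and is parallel to $e$. Since $\bar b\geq b$, it follows that $b^y\in\cC(R_0,c_0)$ for the reduced path. By Lemma \ref{paths}(b) and the induction hypothesis, $u(y,\cdot)=0$ for almost every $y$.
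\end{proof}

From now until the end of Section \ref{spread} we suppose, for a contradiction, that $b\in\cC(R_0,c_0)$ and $\ker G_b\neq\{0\}$. If a unit vector $e$ belonged to almost every $\Lambda_t$, then $G_b$ would commute with all $W(se)$, contradicting Lemma \ref{reduce}. So \eqref{sublevel} holds.

For $r\geq0$ let $E_r$ be the orthogonal projection onto
\begin{align*}
\cN_r=\ker G_{(b-r)_+},
\end{align*}
and put $E_r=0$ for $r<0$. The family $E_r$ is increasing, with $E_0\neq0$ and $E_1=I$. It is right continuous, because $G_{(b-r)_+}$ is norm continuous in $r$. By \eqref{shift},
\begin{align}\label{nest}
W(z)E_rW(z)^*\leq E_{r+|z|}\qquad\text{for all }r\in\R,\ z\in\R^n.
\end{align}
We record where these subspaces live by means of the closed sets
\begin{align*}
\Sigma(r,\beta)=\{\rho\in\R^n:\|E_r\phi_\rho\|^2\geq\beta\}.
\end{align*}
Write $b^*=(b-r_*)_+$ and $G_*=G_{b^*}$, with $r_*$ as in \eqref{rstar}.

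\begin{lem}\label{elliptic}
For every $\beta>0$ there is $c>0$ with the following property. If $0\leq S\leq I$, $G_*S=0$ and $\widetilde S(\rho)\geq\beta$, then for every unit vector $e$,
\begin{align*}
\int_{B(\rho,1/2)}|\partial_e\widetilde S|\geq c\qquad\text{and}\qquad\int_{B(\rho,1/2)}|\nabla\widetilde G_*|^2\geq c.
\end{align*}
\end{lem}

\begin{proof}
Suppose that one of the integrals tends to zero along a sequence $(S_m,\rho_m,e_m)$. Conjugate $S_m$ and $G_*$ by $W(\rho_m)$, so that $\rho_m$ moves to the origin. Along a subsequence $e_m\to e$, and the conjugates of $S_m$ converge weakly to an operator $S$ with $\widetilde S(0)\geq\beta$. By Lemma \ref{compact}, the conjugates of $G_*$ converge strongly to $G=G_{b'}$, for some $b'\in\cC(R_0,c_0/2)$. Then $GS=0$ and $S\neq0$.

In the first case $\partial_e\widetilde S$ vanishes on a ball, hence everywhere. So $S$ commutes with all $W(se)$, and a nonzero vector in its range contradicts Lemma \ref{reduce}. In the second case $\widetilde G=g_{b'}*\gamma$ is constant and positive. Then $G$ is a positive multiple of the identity, which contradicts $GS=0$.
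\end{proof}

\begin{lem}\label{sparse}
For every $\beta>0$ there is $C$ such that, for all $\rho_0$ and all $R\geq1$, every $1$-separated subset of $\Sigma(r_*,\beta)\cap B(\rho_0,R)$ has at most $CR^{n-\theta}$ points.
\end{lem}

\begin{proof}
By Lemma \ref{elliptic} with $S=E_{r_*}$, it suffices to prove
\begin{align}\label{aver}
\int_{B(\rho_0,2R)}|\nabla\widetilde G_*|^2\leq CR^{n-\theta}.
\end{align}
Choose $\vartheta\in\cS(\R^n)$ with $|\vartheta|\geq1$ on $B(0,2)$ and with $\widehat\vartheta$ supported in $B(0,1)$. Put $\vartheta_R=\vartheta((\cdot-\rho_0)/R)$ and $\Theta_t=\vartheta_R\,(b_t^**\gamma)$. Then $\|\Theta_t\|_{H^1}^2\leq CR^n$, and $\widehat\Theta_t$ is supported within $1/R$ of $\Lambda_t^\perp$. The space $\Lambda_t^\perp$ is the image of $\Lambda_t$ under the fixed rotation $(x,\xi)\mapsto(\xi,-x)$. So \eqref{sublevel} and the Cauchy--Schwarz inequality in $t$ give, for $\Theta=\int_0^T\Theta_t\,dt=\vartheta_R\widetilde G_*$,
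\begin{align*}
|\widehat\Theta(\zeta)|^2\leq C(R|\zeta|)^{-\theta}\int_0^T|\widehat\Theta_t(\zeta)|^2\,dt.
\end{align*}
Multiplying by $|\zeta|^2$ and integrating, we find $\|\nabla\Theta\|_{L^2}^2\leq CR^{n-\theta}$. Since $\|\widetilde G_*\nabla\vartheta_R\|_{L^2}^2\leq CR^{n-2}$, this proves \eqref{aver}.
\end{proof}

\section{Proof of Proposition \ref{inj}, Spreading of the invisible solutions}\label{spread}

Let $\Phi=\int r\,dE_r$, so that $0\leq\Phi\leq I$. If the operators $b_t^w$ commuted, $\Phi$ would be their essential supremum. In general it still behaves like a Lipschitz function of commuting variables in one important respect.

\begin{lem}\label{phi}
The operator $\Phi$ is Lipschitz. For $|e|=1$, the operator $\partial_e\Phi$ has norm at most $1$ and commutes with $\Phi$. For every $h\in C^1(\R)$, the operator $h(\Phi)$ is Lipschitz and $\partial_eh(\Phi)=h'(\Phi)\partial_e\Phi$.
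\end{lem}

\begin{proof}
First let $h\in C^1$ be nonincreasing, with $h'$ compactly supported. Then $h(\Phi)=h(\infty)-\int h'(r)E_r\,dr$. By \eqref{nest} we have $E_{r-|z|}\leq W(z)^*E_rW(z)\leq E_{r+|z|}$, and so
\begin{align*}
h(\Phi+|z|)\leq W(z)^*h(\Phi)W(z)\leq h(\Phi-|z|).
\end{align*}
Thus $h(\Phi)$ is Lipschitz and $h'(\Phi)\leq\partial_eh(\Phi)\leq-h'(\Phi)$. In particular the self-adjoint operator $\partial_eh(\Phi)$ vanishes on $\ker h'(\Phi)$. Taking $h(\lambda)=-\lambda$ on $[0,1]$ shows that $\Phi$ is Lipschitz and that $\|\partial_e\Phi\|\leq1$.

Given $\varepsilon>0$, write $-\lambda$ on $[0,1]$ as a finite sum of such functions $h$, with each $h'$ supported in an interval of length less than $\varepsilon$. Each $h'$ vanishes on $(-\infty,r]$ or on $(r+\varepsilon,\infty)$. It follows that $E_r(\partial_e\Phi)(I-E_{r+\varepsilon})=0$. Letting $\varepsilon\to0$ and taking adjoints, we see that $\partial_e\Phi$ commutes with every $E_r$. The chain rule now holds for polynomials by Leibniz's rule. It extends to $C^1$ functions because $\partial_e$ is closed.
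\end{proof}

The next lemma says that $E_r$ is small away from the places where $E_{r+\varepsilon}$ is large.

\begin{lem}\label{local}
For every $\varepsilon>0$ there is $\beta_0>0$ such that, for all $r\geq0$ and all $\rho$,
\begin{align*}
\|E_r\phi_\rho\|^2\leq\big(1+\dist(\rho,\Sigma(r+\varepsilon,\beta_0))\big)^{-n-1}.
\end{align*}
\end{lem}

\begin{proof}
Let $u=E_r\phi_\rho$, which we may assume is nonzero. Choose $y$ to maximize the function $|\langle u,\phi_y\rangle|(1+|y-\rho|)^{-n-1}$. Comparison with the value at $\rho$ gives $\|u\|^2\leq(1+|y-\rho|)^{-n-1}$. It remains to show that $y\in\Sigma(r+\varepsilon,\beta_0)$.

By maximality, $v=W(y)^*u/\langle u,\phi_y\rangle$ satisfies $\langle v,\phi_0\rangle=1$ and $|\langle v,\phi_z\rangle|\leq(1+|z|)^{n+1}$. Expanding in wavepackets, we get $|\langle v,\psi\rangle|\leq p(\psi)$ for $\psi\in\cS$, where $p$ is a continuous seminorm on $\cS$ depending only on $d$. In \eqref{K} take for $k$ an approximate identity, supported in $B(0,\varepsilon)$ and so concentrated that $p(K^*\phi_0-\phi_0)\leq\frac12$. Then $|\langle Kv,\phi_0\rangle|\geq\frac12$. Also $\|Kv\|\leq C_\varepsilon$, because $K^*:L^2\to\cS$ is continuous. The vector $W(y)Kv$ is a multiple of $K_yu$, which belongs to $\cN_{r+\varepsilon}$ by \eqref{nest}. Hence $\|E_{r+\varepsilon}\phi_y\|\geq1/(2C_\varepsilon)$.
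\end{proof}

We also need a convex function with a corner at each point of a given set. Let $Y\subset\R^n$ have $N$ points. By Brenier's theorem \cite{brenier}, there is a convex function $\varphi$ on the open unit ball whose gradient maps normalized Lebesgue measure to the uniform probability measure on $Y$. The function $\chi_0(\rho)=\sup_{|p|<1}(p\cdot\rho-\varphi(p))$ is convex and $1$-Lipschitz. Its subdifferential $\partial\chi_0(y)$ contains every $p$ with $\nabla\varphi(p)=y$. Therefore
\begin{align}\label{corner}
|\partial\chi_0(y)|\geq|B(0,1)|/N\qquad\text{for all }y\in Y.
\end{align}

\begin{lem}\label{growth}
Let $0\leq r<r'\leq r_*$ and $\beta,\eta>0$. There are $\beta',c>0$ such that, for all $\rho_0\in\Sigma(r,\beta)$ and all $R\geq1$, the set $\Sigma(r',\beta')\cap B(\rho_0,R)$ contains a $\sqrt R$-separated subset with at least $cR^{n/2-\eta}$ points.
\end{lem}

\begin{proof}
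The constants below do not depend on $\rho_0$ or $R$.

\emph{Step 1. Choice of a level.} Fix an integer $J\geq n^2/\eta$. Put $\varepsilon=(r'-r)/(2J)$ and $\beta'=\min(\beta,\beta_0)$, with $\beta_0$ from Lemma \ref{local}. We may assume $R\geq6^J$, since otherwise the single point $\rho_0$ suffices. For $0\leq j\leq J$ let
\begin{align*}
r_j=r+2j\varepsilon,\qquad R_j=6^{j-J}R,\qquad\Sigma_j=\Sigma(r_j,\beta').
\end{align*}
Let $Y_j$ be a maximal $1$-separated subset of $\Sigma_j\cap B(\rho_0,R_j)$. Since $1\leq\#Y_j\leq CR^n$, we can fix $j<J$ with
\begin{align}\label{pigeon}
\#Y_{j+1}\leq CR^{n/J}\,\#Y_j.
\end{align}

Put $w(\rho)=(1+\dist(\rho,\Sigma_{j+1}))^{-n-1}$. Lemma \ref{local} gives the first of the estimates
\begin{align}\label{w}
\|E_{r_j+\varepsilon}\phi_\rho\|^2\leq w(\rho),\qquad\|E_{r_j+\varepsilon}\,\sigma(e,Z-\rho)\phi_\rho\|^2\leq Cw(\rho)\quad(|e|=1).
\end{align}
The second follows by expanding $\sigma(e,Z-\rho)\phi_\rho$ in wavepackets $\phi_{\rho'}$, since the coefficients decay rapidly in $|\rho'-\rho|$. As $\rho_0\in\Sigma_{j+1}$, a point of $\Sigma_{j+1}$ nearest to a point of $B(\rho_0,3R_j)$ lies in $B(\rho_0,R_{j+1})$. Consequently
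\begin{align}\label{intw}
\int_{B(\rho_0,3R_j)}w\leq C\,\#Y_{j+1}.
\end{align}

\emph{Step 2. Transport by $e^{is\Phi}$.} Take $f\in C^1(\R,[0,1])$ equal to $1$ on $(-\infty,r_j+\varepsilon/2]$ and to $0$ on $[r_j+\varepsilon,\infty)$, with $|f'|\leq C$. Put $S=h(\Phi)$, where $h(\lambda)=\int_\lambda^\infty f^2$. Then $\frac\varepsilon2E_{r_j}\leq S\leq I$ and $G_*S=0$. By Lemma \ref{elliptic},
\begin{align}\label{ell}
\int_{B(y,1/2)}|\partial_e\widetilde S|\geq c\qquad\text{for all $y\in Y_j$ and $|e|=1$.}
\end{align}

For $s\in\R$ let $\psi^s_\rho=e^{is\Phi}f(\Phi)\phi_\rho$, and let $\nu_\rho^s$ be the measure $\nu_u$ for $u=\psi_\rho^s$. By Lemma \ref{phi},
\begin{align*}
\sigma(e,Z-\rho)\psi_\rho^s=e^{is\Phi}\Big(f(\Phi)\sigma(e,Z-\rho)\phi_\rho+i(\partial_e\Phi)f'(\Phi)\phi_\rho-s(\partial_e\Phi)f(\Phi)\phi_\rho\Big).
\end{align*}
Note that $\partial_eS=-f(\Phi)^2\partial_e\Phi$. Together with \eqref{moments} and \eqref{w}, this gives for $|e|=1$
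\begin{equation}\label{transport}
\begin{aligned}
\int\sigma(e,\rho'-\rho)\,d\nu_\rho^s(\rho')&=s\,\partial_e\widetilde S(\rho)+O(w(\rho)),\\
\int|\rho'-\rho|^2\,d\nu_\rho^s(\rho')&\leq C(1+s^2)w(\rho),
\end{aligned}
\end{equation}
where the $O$ term is uniform in $s$.

The mass of $\nu_\rho^s$ is $\|f(\Phi)\phi_\rho\|^2\leq w(\rho)$. Since $e^{is\Phi}$ commutes with $f(\Phi)$, the measure $\int\nu_\rho^s\,d\rho$ has density $\|f(\Phi)\phi_{\rho'}\|^2$. So if $s>0$ and $\mu_\rho=\frac12(\nu_\rho^s+\nu_\rho^{-s})$, then for every continuous compactly supported $\chi$,
\begin{align}\label{stationary}
\int I(\rho)\,d\rho=0,\qquad I(\rho)=\int\big(\chi(\rho')-\chi(\rho)\big)\,d\mu_\rho(\rho').
\end{align}

\emph{Step 3. The test function.} Let $Y$ be a maximal $\sqrt R$-separated subset of $Y_j$, and put $N=\#Y$. We shall bound $N$ from below. Take $\chi_0$ as in \eqref{corner}, normalized by $\chi_0(\rho_0)=0$, and put
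\begin{align*}
\chi(\rho)=\big(\chi_0(\rho)+3R_j-|\rho-\rho_0|^2/R_j\big)_+.
\end{align*}
This function is $7$-Lipschitz, is positive on $B(\rho_0,R_j)$, and is supported in $B(\rho_0,3R_j)$. Suppose that $\chi(y)>0$, and choose $p\in\partial\chi_0(y)$. Then for all $\rho'$,
\begin{align*}
\chi(\rho')\geq\chi(y)+\ell_y\cdot(\rho'-y)+D_y(\rho')-|\rho'-y|^2/R_j,
\end{align*}
where $\ell_y=p-2(y-\rho_0)/R_j$ satisfies $|\ell_y|\leq7$, and
\begin{align*}
D_y(\rho')=\chi_0(\rho')-\chi_0(y)-p\cdot(\rho'-y)\geq0.
\end{align*}
We integrate this against $\mu_\rho$, for $\rho\in B(y,1/2)$. The terms $\pm s\,\partial_e\widetilde S$ in \eqref{transport} cancel in the linear part, and we obtain
\begin{align}\label{lower}
I(\rho)\geq\int D_y\,d\mu_\rho-C(1+s^2/R_j)\,w(\rho).
\end{align}

We use \eqref{lower} with $y\in Y_j$ on the balls $B(y,1/2)$, which have disjoint interiors. At the other points where $\chi(\rho)>0$ we use it with $y=\rho$, and discard the first term. Where $\chi(\rho)=0$ we have $I(\rho)\geq0$. By \eqref{stationary} and \eqref{intw},
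\begin{align}\label{balance}
\sum_{y\in Y_j}\int_{B(y,1/2)}\Big(\int D_y\,d\mu_\rho\Big)d\rho\leq C(1+s^2/R_j)\,\#Y_{j+1}.
\end{align}

\emph{Step 4. The gain at the corners.} Let $y\in Y_j$, and choose $y'\in Y$ with $|y-y'|\leq\sqrt R$. By \eqref{corner} there is $p'\in\partial\chi_0(y')$ with $|p'-p|\geq N^{-1/n}$. By convexity,
\begin{align*}
\chi_0(\rho')\geq\chi_0(y)+p\cdot(y'-y)+p'\cdot(\rho'-y'),
\end{align*}
that is, $D_y(\rho')\geq(p'-p)\cdot(\rho'-y')$. Since also $D_y\geq0$, there is a unit vector $e$, depending only on $y$, with
\begin{align*}
D_y(\rho')\geq N^{-1/n}\big(\sigma(e,\rho'-y')\big)_+.
\end{align*}
For $\rho\in B(y,1/2)$ we integrate against $\nu_\rho^s$ or $\nu_\rho^{-s}$, according to the sign of $\partial_e\widetilde S(\rho)$. By \eqref{transport},
\begin{align*}
\int D_y\,d\mu_\rho\geq\tfrac12N^{-1/n}\big(s|\partial_e\widetilde S(\rho)|-C\sqrt R\big).
\end{align*}

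Now take $s=C_1\sqrt R$. If $C_1$ is large, \eqref{ell} shows that each term on the left of \eqref{balance} is at least $N^{-1/n}\sqrt R$. Moreover $s^2/R_j\leq6^JC_1^2$. So \eqref{balance} and \eqref{pigeon} give $N^{-1/n}\sqrt R\leq CR^{n/J}$. Hence $N\geq cR^{n/2-n^2/J}\geq cR^{n/2-\eta}$. The set $Y$ lies in $\Sigma(r',\beta')\cap B(\rho_0,R)$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{inj}]
Choose $\eta>0$ and an integer $m$ with $(n-2\eta)(1-2^{-m})>n-\theta$. Since $E_0\neq0$, there is a point $\rho_0$ in some $\Sigma(0,\beta)$. Let $R$ be large, and define $R^{(0)}=R$ and $R^{(i+1)}=\frac18\sqrt{R^{(i)}}$.

We apply Lemma \ref{growth} $m$ times. At stage $i=0,\dots,m-1$ we apply it around each point obtained at the previous stage, with radius $R^{(i)}$ and with levels $r=ir_*/m$ and $r'=(i+1)r_*/m$. The descendants of a point created at stage $i$ stay within $2R^{(i+1)}=\frac14\sqrt{R^{(i)}}$ of it. Hence the last generation is a $1$-separated subset of $\Sigma(r_*,\beta'')\cap B(\rho_0,2R)$, where $\beta''>0$ does not depend on $R$. It has at least
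\begin{align*}
c\prod_{i<m}\big(R^{(i)}\big)^{n/2-\eta}\geq c'R^{(n-2\eta)(1-2^{-m})}
\end{align*}
points. For large $R$ this contradicts Lemma \ref{sparse}. So $\ker G_b=\{0\}$, and the induction is complete.
\end{proof}

\section{Proof of Theorems \ref{main}, \ref{main2} and \ref{main3} for Observability}

We first pass from injectivity to a uniform lower bound.

\begin{lem}\label{coercive}
For every admissible path and all $R_0,c_0>0$, there is $c>0$ such that $G_b\geq cI$ for all $b\in\cC(R_0,c_0)$.
\end{lem}

\begin{proof}
Suppose that $b^m\in\cC(R_0,c_0)$, $\|u_m\|=1$ and $\langle G_{b^m}u_m,u_m\rangle\leq1/m$. Let $G_m$ be the operator associated with $(b^m-r_*)_+$. In \eqref{K} take $k$ supported in $B(0,r_*)$, with $(2\pi)^n\int|k|^2=1$. By \eqref{planch} and \eqref{shift},
\begin{align*}
\int\|K_\rho u_m\|^2d\rho=1,\qquad\int\|(Z-\rho)K_\rho u_m\|^2d\rho=C_0,\qquad\int\|G_m^{1/2}K_\rho u_m\|^2d\rho\leq\frac1m,
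\end{align*}
where $C_0$ depends only on $k$. Hence there is $\rho_m$ such that $v_m=K_{\rho_m}u_m$ is nonzero and
\begin{align*}
\|(Z-\rho_m)v_m\|^2+m\langle G_mv_m,v_m\rangle\leq(C_0+2)\|v_m\|^2.
\end{align*}
The unit vectors $W(\rho_m)^*v_m/\|v_m\|$ are bounded in $\cB$, so a subsequence converges in $L^2$ to a unit vector $v$. By Lemma \ref{compact}, a further subsequence of $W(\rho_m)^*G_mW(\rho_m)$ converges strongly to $G_{b'}$, with $b'\in\cC(R_0,c_0/2)$. Then $\langle G_{b'}v,v\rangle=0$, which contradicts Proposition \ref{inj}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By \eqref{egorov}, the integral in \eqref{obs} equals $\langle g^wu_0,u_0\rangle$. Clearly (i) implies (ii).

Suppose that (iii) fails. Then for each $m$ there is a Lagrangian disc $\mathcal D_m$ of radius $m$ on which $g<1/m$. Let $\rho_m$ be its center and $L_m$ its direction. The map which dilates $L_m$ by $\sqrt m$ and $L_m^\perp$ by $1/\sqrt m$ is symplectic. Apply the corresponding metaplectic operator to $\phi_0$, and then apply $W(\rho_m)$. The result is a unit vector $u_m$ which is a multiple of a Gaussian. Its Wigner function is a probability density centered at $\rho_m$, with variance $m/2$ along $L_m$ and $1/(2m)$ along $L_m^\perp$. All but $o(1)$ of its mass lies within $m^{-1/4}$ of $\mathcal D_m$. Since $g$ is bounded and uniformly continuous, $\langle g^wu_m,u_m\rangle\to0$. So (ii) fails.

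Suppose that (iii) holds. For large $m$ the function $a_m(t,x)=\inf_y(a(t,y)+m|x-y|)$ is $m$-Lipschitz in $x$, is nonnegative, and satisfies $a-c_0/(2T)\leq a_m\leq a$. For a large constant $C$, the function $b_t(\rho)=C^{-1}a_m(t,x_t\rho)$ then belongs to $\cC(R_0,c_0/(2C))$ for the path $\ker x_t$. This path is admissible by Lemma \ref{paths}(a). So Lemma \ref{coercive} gives $g^w\geq CG_b\geq cI$, which is (i). The numbers $m$ and $C$ depend on $a$ only through the quantities listed in the theorem, and hence so does $c$.
\end{proof}

For the other two theorems we restate the control condition in physical space.

\begin{lem}\label{physical}
The classical average of a weight $a$ satisfies the Lagrangian control condition if and only if, for each Lagrangian $L$, there are $R,c>0$ such that
\begin{align}\label{planes}
\int_0^T\max\{a(t,x_t\rho+y):y\in x_t(L),\ |y|\leq R\}\,dt\geq c\qquad\text{for all }\rho.
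\end{align}
\end{lem}

\begin{proof}
It is immediate that \eqref{lcc} implies \eqref{planes}. Conversely, fix $L$. Outside a set of times of arbitrarily small measure, the maps $x_t:L\to x_t(L)$ have uniformly bounded right inverses. So \eqref{planes} gives a radius $R'$ with
\begin{align*}
\int_0^T\max\{a(t,x_t(\rho+v)):v\in L,\ |v|\leq R'\}\,dt\geq c/2\qquad\text{for all }\rho.
\end{align*}
By uniform continuity we can replace the disc by finitely many of its points $v_1,\dots,v_m$, independent of $\rho$, at the cost of replacing $c/2$ by $c/4$. Then $\max_ig(\rho+v_i)\geq c/(4m)$. Since $g$ is uniformly continuous, the bound in \eqref{lcc} holds with fixed constants for all discs whose direction is close to $L$. The set of Lagrangians is compact, so \eqref{lcc} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
The function $|U(t)\phi_\rho|^2$ is a Gaussian probability density centered at $x_t\rho$. Its covariance does not depend on $\rho$, and is bounded above and below on $[0,T]$.

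Assume (i). Then for each $L$ we have $x_t(L)=\R^d$ for almost every $t$. In case (A) this follows from analyticity. In case (B) it follows from \eqref{transv}, which also shows that (i) always holds in that case. Suppose that \eqref{obs} holds for all $\phi_\rho$. Cutting off the Gaussian tails, we find $R$ and $c$ with $\int_0^T\max_{|y|\leq R}a(t,x_t\rho+y)\,dt\geq c$ for all $\rho$. This is \eqref{planes}, so Theorem \ref{main} gives (ii).

If $L$ is a permanent caustic, take $a(t,x)=\min(1,\dist(x,x_t(L)))$. Each $x_t(L)$ lies in a hyperplane, so the standard wavepackets are uniformly observed. But $g=0$ on $L$, so \eqref{eq} is not observable from $a$. Thus (ii) fails.

Finally assume (i), and let $\omega$ be a union of balls of radius $r$. If \eqref{eq} is observable from $\omega$, then testing on $\phi_\rho$ and cutting off the tails gives \eqref{near}. Conversely, the weight $a(x)=\min(1,\dist(x,\R^d\setminus\omega))$ satisfies $a\leq\mathbf 1_\omega$, and it is at least $\min(1,r)$ at the centers of the balls. So \eqref{near} implies \eqref{planes} for $a$, and Theorem \ref{main} applies.
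\end{proof}

\begin{proof}[Proof of Theorem \ref{main3}]
Here $x_t(x,\xi)=x+tA\xi$. If $N$ is null, then $L=N^\perp\times N$ is Lagrangian and $x_t(L)=N^\perp$. So \eqref{lcc}, applied to discs parallel to $L$ and centered at $(x,0)$, implies \eqref{null}.

Conversely, let $L$ be any Lagrangian and put $N_t=x_t(L)^\perp$. A vector $\nu$ lies in $N_t$ exactly when $(-tA\nu,\nu)$ is $\sigma$-orthogonal to $L$, that is, when it belongs to $L$. For $\nu\in N_t$ and $\nu'\in N_s$ this gives $(t-s)\,\nu\cdot A\nu'=0$. Outside a finite set of times, $N_t$ has constant dimension and depends continuously on $t$. Letting $s\to t$ shows that $N_t$ is null at those times. So \eqref{null} implies \eqref{planes}, and we conclude by Lemma \ref{physical} and Theorem \ref{main}.
\end{proof}

\section{Applications}

\begin{example}[Degenerate kinetic energy]
Let $q$ be time independent, with $A\geq0$. Let $\mathcal R$ be the range of the Kalman matrix $(A,MA,\dots,M^{d-1}A)$. We claim that \eqref{eq} is observable from every relatively dense union of equal balls if and only if $\mathcal R=\R^d$. This holds for each $T>0$.

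Suppose that $L$ is a permanent caustic. On some interval the spaces $L\cap\ker x_t$ have constant positive dimension. Let $v(t)$ be a smooth section of them, with $F_tv=(0,\eta)$. Since $\sigma(v,\dot v)=0$, formula \eqref{cross} gives $A\eta=0$. It then shows that $\dot v$ is again a section, with $\eta$ replaced by $\dot\eta+M^{T}\eta$. By induction $A(M^{T})^j\eta=0$ for all $j$ and all sections, so $\mathcal R\neq\R^d$. Hence Theorem \ref{main2} applies when $\mathcal R=\R^d$.

If $\mathcal R\neq\R^d$, trajectories which start over $\mathcal R$ remain over $\mathcal R$. The classical average of $\min(1,\dist(x,\mathcal R))$ vanishes on the Lagrangian $\mathcal R\times\mathcal R^\perp$. So the equation is not observable from $\{\dist(x,\mathcal R)>1\}$, which is a relatively dense union of unit balls.

For instance, $i\partial_tu=-\partial_{x_1}^2u-ix_1\partial_{x_2}u$ is observable in any time from every relatively dense union of equal discs in the plane.
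\end{example}

\begin{example}[Two oscillators of opposite sign]\label{ex:opposite}
Let $d=2$ and
\begin{align*}
q=\tfrac12(\xi_1^2+\alpha_1x_1^2)-\tfrac12(\xi_2^2+\alpha_2x_2^2),\qquad\alpha_1\neq\alpha_2.
\end{align*}
There is no permanent caustic. Indeed, a Lagrangian is spanned by two trajectories $x(t)$ and $y(t)$ for which the Wronskians of $(x_1,y_1)$ and $(x_2,y_2)$ are equal. If these Wronskians vanish, the Lagrangian is a product of two lines, and it is not a permanent caustic. If they do not vanish, a permanent caustic would give $x_1/y_1=x_2/y_2$ on an interval. Differentiating gives $y_1^2=y_2^2$, which forces $\alpha_1=\alpha_2$.

So the equation is observable in any time from every relatively dense union of equal discs. By Theorem \ref{main3} this is false when $\alpha_1=\alpha_2=0$. An arbitrarily weak potential therefore removes the obstruction caused by the null lines.

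This does not come from unique continuation out of a single disc. Take $\alpha_1=0$, $\alpha_2=1$ and $H=-\partial_{x_2}^2+x_2^2$. For nonzero $f\in C_c^\infty(\{|x_2|>R\})$ and nonzero $\vartheta\in C_c^\infty(0,\infty)$, put
\begin{align*}
u(t,x)=\int\vartheta(\lambda)e^{-it\lambda/2}\big(\cos(x_1\sqrt{H+\lambda})f\big)(x_2)\,d\lambda.
\end{align*}
Expanding $f$ in Hermite functions and using Plancherel's theorem in $x_1$, we see that $u$ is a nonzero $L^2$ solution. By finite speed of propagation in the variable $x_1$, it vanishes on $\{|x_1|+|x_2|<R\}$ for all $t$.
\end{example}

\begin{example}[Hyperbolic equations on tori]
Let $q=\frac12\xi\cdot A\xi$ as in Theorem \ref{main3}, and let $a\geq0$ be continuous on $\mathbb T^d=\R^d/2\pi\mathbb Z^d$. Then the equation on $\mathbb T^d$ is observable from $a$ in time $T$ if and only if $a$ does not vanish identically on any plane $x+N^\perp$ with $N$ null.

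If this condition holds, compactness gives \eqref{null} for the periodic extension of $a$. Apply \eqref{obs} to $\vartheta(x/R)P(x)$, where $\vartheta\in C_c^\infty$ and $P$ is a trigonometric polynomial. Dividing by $R^d$ and letting $R\to\infty$ gives the inequality on the torus.

If instead $a$ vanishes on $x+N^\perp$, consider the indicator of a thin neighborhood of the closure of this plane in $\mathbb T^d$. Its Fourier coefficients are supported in $N$, so it is a stationary solution. The weight is arbitrarily small on its support.
\end{example}

\begin{example}[Smooth coefficients]\label{ex:smooth}
Let $d=1$, $T=3$ and $q_t=\kappa(t)\xi^2$, where $0\leq\kappa\in C_c^\infty(1,2)$ and $\int\kappa=1/(2\pi)$. Put $\alpha(x)=(\dist(x,\mathbb Z)-\frac14)_+$. Let $a(t,x)=\alpha(x)$ for $t\notin[1,2]$, and $a=0$ otherwise. Then $g(x,\xi)=\alpha(x)+\alpha(x+\xi/\pi)$ satisfies \eqref{lcc}.

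However, $U(t)$ fixes the Dirac comb $\mathrm{III}=\sum_{j\in\mathbb Z}\delta_j$ for $t\notin[1,2]$. Take $u_0=K\,\mathrm{III}$, where $k$ in \eqref{K} is an approximate identity with small support. This is a nonzero Schwartz function. Since $U(t)W(z)=W(F_tz)U(t)$, the solution is supported within $\frac14$ of $\mathbb Z$ for $t\notin[1,2]$. So $a|u|^2$ vanishes identically, and (iii) does not imply (i) in Theorem \ref{main}.
\end{example}

\section{Conclusions}

By duality, Theorem \ref{main} settles the corresponding control problem.

\begin{cor}
Assume (A) or (B), and let $a$ be a weight. The equation $i\partial_tu=q_t^wu+a^{1/2}f$ is exactly controllable in $L^2(\R^d)$ in time $T$, with controls $f\in L^2((0,T)\times\R^d)$, if and only if the classical average of $a$ satisfies the Lagrangian control condition.
\end{cor}

\begin{proof}
Exact controllability means that the map $\mathcal Lf=\int_0^TU(t)^*a(t)^{1/2}f(t)\,dt$ is onto. This holds if and only if $\mathcal L\mathcal L^*=g^w$ is bounded below.
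\end{proof}

Two limitations remain. The constant $C_T$ comes from compactness arguments and is not explicit. Also, uniform continuity of the weight is used in an essential way, through \eqref{shift}. Our results therefore do not characterize observability from arbitrary measurable sets. In particular they do not decide whether every thick set observes the free equation in dimension $d\geq2$, see \cite{lby}.

\begin{thebibliography}{99}

\bibitem{ab} W. O. Amrein and A. M. Berthier, On support properties of $L^p$-functions and their Fourier transforms, \emph{J. Funct. Anal.} 24 (1977).

\bibitem{abg} W. O. Amrein, A. Boutet de Monvel and V. Georgescu, \emph{$C_0$-Groups, Commutator Methods and Spectral Theory of $N$-Body Hamiltonians}, Birkh\"auser, 1996.

\bibitem{am} N. Anantharaman and F. Maci\`a, Semiclassical measures for the Schr\"odinger equation on the torus, \emph{J. Eur. Math. Soc.} 16 (2014).

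\bibitem{bcf} J. A. Barcel\'o, B. Cassano and L. Fanelli, Unique continuation properties from one time for hyperbolic Schr\"odinger equations, arXiv:2306.05084.

\bibitem{bd} J. Bourgain and S. Dyatlov, Spectral gaps without the pressure condition, \emph{Ann. of Math.} 187 (2018).

\bibitem{brenier} Y. Brenier, Polar factorization and monotone rearrangement of vector-valued functions, \emph{Comm. Pure Appl. Math.} 44 (1991).

\bibitem{cohen} A. Cohen, Fractal uncertainty in higher dimensions, \emph{Ann. of Math.} 202 (2025).

\bibitem{cr} M. Combescure and D. Robert, \emph{Coherent States and Applications in Mathematical Physics}, Springer, 2012.

\bibitem{cgm} E. Cordero, G. Giacchi and E. Malinnikova, Hardy's uncertainty principle for Schr\"odinger equations with quadratic Hamiltonians, arXiv:2410.13818.

\bibitem{df} P. D'Ancona and D. Fiorletta, A dynamical Amrein--Berthier uncertainty principle, arXiv:2504.13746.

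\bibitem{folland} G. B. Folland, \emph{Harmonic Analysis in Phase Space}, Princeton University Press, 1989.

\bibitem{fh} R. Fulsche and R. Hagger, Fredholmness of Toeplitz operators on the Fock space, \emph{Complex Anal. Oper. Theory} 13 (2019).

\bibitem{gs} J.-M. Ghidaglia and J.-C. Saut, Nonelliptic Schr\"odinger equations, \emph{J. Nonlinear Sci.} 3 (1993).

\bibitem{glps} F. Golse, P.-L. Lions, B. Perthame and R. Sentis, Regularity of the moments of the solution of a transport equation, \emph{J. Funct. Anal.} 76 (1988).

\bibitem{gk} W. Green and P. Kleinhenz, Observability of Schr\"odinger equations in Euclidean space, arXiv:2604.11695.

\bibitem{hww} S. Huang, G. Wang and M. Wang, Observable sets, potentials and Schr\"odinger equations, arXiv:2003.11263.

\bibitem{jaffard} S. Jaffard, Contr\^ole interne exact des vibrations d'une plaque rectangulaire, \emph{Portugal. Math.} 47 (1990).

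\bibitem{jensen} T. Jensen, Unique continuation and Hardy's uncertainty principle for hyperbolic Schr\"odinger equations, arXiv:2510.09202.

\bibitem{lby} K. Le Balc'h and J. Yu, Application of uncertainty principles for decaying densities to the observability of the Schr\"odinger equation, arXiv:2602.18371.

\bibitem{lebeau} G. Lebeau, Contr\^ole de l'\'equation de Schr\"odinger, \emph{J. Math. Pures Appl.} 71 (1992).

\bibitem{mps} J. Martin and K. Pravda-Starov, Geometric conditions for the exact controllability of fractional free and harmonic Schr\"odinger equations, arXiv:2007.04096.

\bibitem{nazarov} F. L. Nazarov, Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type, \emph{St. Petersburg Math. J.} 5 (1994).

\bibitem{olson} M. P. Olson, The selfadjoint operators of a von Neumann algebra form a conditionally complete lattice, \emph{Proc. Amer. Math. Soc.} 28 (1971).

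\bibitem{prouff} A. Prouff, Observability of the Schr\"odinger equation with subquadratic confining potential in the Euclidean space, arXiv:2307.00839.

\bibitem{serre} D. Serre, Divergence-free positive symmetric tensors and fluid dynamics, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 35 (2018).

\bibitem{taufer} M. T\"aufer, Controllability of the Schr\"odinger equation on unbounded domains without geometric control condition, \emph{ESAIM Control Optim. Calc. Var.} 29 (2023).

\bibitem{wwz} G. Wang, M. Wang and Y. Zhang, Observability and unique continuation inequalities for the Schr\"odinger equation, \emph{J. Eur. Math. Soc.} 21 (2019).

\bibitem{waters} A. Waters, Observability for Schr\"odinger equations with quadratic Hamiltonians, arXiv:2011.10777.

\end{thebibliography}

\end{document}
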